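# Blind semi-tensor product-based one-bit sensing of random low-rank signals at a near-optimal rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In semi-tensor product-based one-bit compressed sensing, one $m\times n$ Gaussian matrix is applied to each of the $k$ segments of a long signal, so that less has to be stored. This paper shows that, for a class of random signals, the decoder does not need the matrix at all. Suppose that the signs are noiseless and undithered, and that the segments are independent isotropic Gaussian vectors in an unknown subspace of known dimension $r$. Let $r$ exceed a constant and let $m,k\ge Cr\log(mk)$. From the $mk$ signs alone, $O(\log(mk))$ convex programs recover the directions of the segments, up to one common linear map, with root mean square error $O(r\log(mk)/\min\{m,k\})$ with high probability. For $k\ge m$, this is within one logarithmic factor of the best error possible with a known matrix. Spectral guarantees give only the square root of this rate. The result extends to unknown well-conditioned covariances and to random supports of size proportional to $r$, with an additional error $O(\log(mk)/r)$. Revealing $O(r\log r)$ randomly chosen segments removes the linear ambiguity with probability at least $0.9$.

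**Keywords:** 1-Bit compressed sensing, Semi-tensor product, Blind recovery, Low-rank matrix, Rigidity

## 1 Introduction

One-bit compressed sensing (1-bit CS) [1] estimates the direction of a structured signal $x$ from $y=\operatorname{sign}(Ax)$. When $A$ is a known Gaussian matrix with $m$ rows, the problem is well understood. For a sparse or low-rank signal with $r$ degrees of freedom, the optimal error is $r/m$ up to logarithmic factors, and efficient algorithms attain it [2–4].

High accuracy therefore requires many rows, all of which the decoder must store or regenerate. Circulant matrices [5] are one way to reduce this cost, and the semi-tensor product (STP) [6] is another. Hou and Liu [7] brought the STP to 1-bit CS through the measurements

$$y=\operatorname{sign}(A\ltimes x),\qquad A\in\mathbb R^{m\times n},\quad x\in\mathbb R^{nk},\tag{1}$$

and a dithered variant. For the variant, with $A$ known and $x$ $s$-sparse, they state an error bound of order $\sqrt{s\log(n)/m}$. They leave open the choice of $k$ and the treatment of low-rank signals.

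Model (1) reuses the same matrix on $k$ segments of $x$. If the segments span $r$ dimensions, then all $mk$ bits depend on only $r(m+k)$ real parameters, including the relevant part of $A$. This suggests a more radical answer to the storage problem. Can the decoder dispense with $A$ and still reach the error $r/m$?

Blind one-bit problems have been studied in dictionary learning [8] and channel estimation [9], without a guarantee of this kind. One-bit matrix completion [10, 11] relies on noise added before quantization, because the noiseless problem is ill-posed in the worst case. Its root mean square errors decay no faster than $\sqrt{r/m}$ when $k=m$. The bits in (1) also form a bipartite random geometric graph. Spectral estimators for such graphs [12, 13] again have square-root guarantees. Reconstruction below the connection radius is known for Euclidean graphs of fixed dimension [14]. For arbitrary sign patterns, even deciding whether a rank-three realization exists is NP-hard [15]. To our knowledge, the rate $r/m$ has not been established for an unknown matrix with $k$ comparable to $m$, even by an inefficient decoder.

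This paper answers the question for noiseless signs and random segments. The rank $r$ is known and larger than a constant, and $m,k\ge Cr\log(mk)$. The contributions are the following.

- For isotropic Gaussian segments, a polynomial-time decoder recovers the segment directions, up to a common linear map, with error $O(r\log(mk)/\min\{m,k\})$. It does the same for the rows of $A$ restricted to the signal subspace (Theorem 1). The bound does not involve $n$, so $m$ may be far smaller than $n$.
- The same decoder handles segments with different, unknown, well-conditioned covariances and random supports of size proportional to $r$. The additional error $O(\log(mk)/r)$ does not affect the rate when $\min\{m,k\}\le r^2$.
- In the isotropic case, no decoder has error below $cr/m$ for the segments or $cr/k$ for the rows, even when given the other factor (Theorem 2).
- With $O(r\log r)$ randomly chosen known segments, the directions themselves are recovered at the rate of Theorem 1, with probability at least $0.9$ (Corollary 1).

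The main step is a rigidity inequality for the entries of a random low-rank matrix that lie close to zero. Viewing low-rank recovery as a rigidity problem is due to Singer and Cucuringu [16]. The mixing property of random equators that we exploit is related to the work of Klartag and Regev [17]. Our normalization constraints extend that of Plan and Vershynin [18], and the iteration is in the spirit of Gauss–Newton methods for matrix recovery [19].

Section 2 collects notation and known results, and Sect. 3 describes the model. Section 4 presents the decoder, its analysis and the lower bound. Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. We set $[n]=\{1,\dots,n\}$, $t_\pm=\max\{\pm t,0\}$ and $\operatorname{dir}(z)=z/|z|$, with $\operatorname{dir}(0)=0$. The vector $z_S$ keeps the coordinates of $z$ in $S$ and is zero elsewhere. The letters $c,C$ denote positive constants that may change from line to line and depend only on the parameter $\kappa$ of Sect. 3.

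### 2.2 Semi-tensor product and some lemmas

**Definition 1** (See [20]) For $A\in\mathbb R^{m\times n}$ and $x\in\mathbb R^{nk}$, the STP is $A\ltimes x=(A\otimes I_k)x$.

The $j$-th *segment* of $x$ is $x^{(j)}=(x_j,x_{k+j},\dots,x_{(n-1)k+j})^T$. With $X=[x^{(1)},\dots,x^{(k)}]$, the vector $A\ltimes x$ lists the entries of $AX$ row by row.

**Lemma 1** (See [21, Theorems 7.2.1 and 5.1.1]) *Let $B_1,\dots,B_q$ be independent positive semidefinite operators on a separable Hilbert space, with $\|B_j\|\le R$.*

(i) *If each has rank at most $r$ and $t\ge1$, then $\|\sum B_j\|\le e\max\{\|\sum\mathbb EB_j\|,tR\}$ with probability at least $1-2(qr+1)e^{-t}$.*

(ii) *In dimension $d$, if $\sum\mathbb EB_j\succeq\mu I$, then $\sum B_j\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8R)}$.*

Part (i) is the intrinsic-dimension Chernoff bound, used with $\operatorname{tr}\sum\mathbb EB_j\le qrR$. It does not involve the ambient dimension, so it extends from matrices by finite-dimensional compression.

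**Lemma 2** (See [22]) *For a matrix with positive entries and any $\lambda>0$, there are positive row and column scalings after which every row and column has mean $\lambda$.*

**Lemma 3** (See [23, Sect. 3.4]) *Let $b$ be uniform on $\mathbb S^{r-1}$. The operator $v\mapsto\mathbb E_b[\operatorname{sign}\langle\cdot,b\rangle v(b)]$ annihilates spherical harmonics of even degree. It multiplies those of odd degree $l$ by $\mu_l$, where $\mu_1=\mathbb E|\langle e_1,b\rangle|$ and $\mu_{l+2}=-\mu_l\,l/(l+r)$.*

## 3 Problem description

The matrix $A$ has independent standard Gaussian entries, and the decoder receives $Y=(y_{ij})=\operatorname{sign}(AX)$.

**Assumption 1** Let $\kappa\ge1$ and $r/\kappa\le s\le r\le n$. Each segment $x^{(j)}$ is a positive multiple of $\Psi(\zeta_j)_{S_j}$, where

- $\Psi\in\mathbb R^{n\times r}$ is fixed and has orthonormal columns;
- $\zeta_j\sim\mathcal N(0,\Sigma_j)$ with $I_r\preceq\Sigma_j\preceq\kappa I_r$;
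- $S_j$ is a uniformly random $s$-element subset of $[r]$.

All the $\zeta_j$, all the $S_j$ and $A$ are independent.

The decoder knows $r$ and $\kappa$, but not $A$, $\Psi$, $\Sigma_j$ or $S_j$. The case $\kappa=1$ is the isotropic case. It includes Gaussian segments that share a support of size $r$ in an unknown basis.

Let $A_i\in\mathbb R^n$ be the $i$-th row of $A$, and define

$$a_i=\operatorname{dir}(\Psi^TA_i),\qquad b_j=\operatorname{dir}(\Psi^Tx^{(j)}),\qquad g_{ij}=\sqrt r\,\langle a_i,b_j\rangle .$$

The $a_i$ are uniform on $\mathbb S^{r-1}$. If $\bar A$ and $\bar B$ have rows $a_i^T$ and $b_j^T$, then $G=(g_{ij})=\sqrt r\,\bar A\bar B^T$ and $Y=\operatorname{sign}(G)$.

The signs do not change under positive scalings of rows or segments. Nor do they change under $(a_i,b_j)\mapsto(W^{-T}a_i,Wb_j)$. We therefore measure the error of estimates $\hat b_j\in\mathbb R^r$ by

$$\operatorname{err}(\hat b,b)=\inf_{W\in\mathbb R^{r\times r}}\Big(\frac1k\sum_{j=1}^k|\operatorname{dir}(W\hat b_j)-b_j|^2\Big)^{1/2},$$

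and define $\operatorname{err}(\hat a,a)$ in the same way. With $\ell=\log(mk)$, the target accuracy is

$$\varepsilon=\frac{r\ell}{\min\{m,k\}}\quad\text{if }\kappa=1,\qquad \varepsilon=\frac{r\ell}{\min\{m,k\}}+\frac\ell r\quad\text{if }\kappa>1.\tag{2}$$

## 4 Main results

### 4.1 The proposed model

Put $\sigma=\sqrt{mk/r}$ and $\lambda=\mathbb E|g_{11}|$. The number $\lambda$ depends only on $r$, and $\sqrt{2/\pi}\le\lambda\le1$ by Jensen's inequality. Let $\mathcal C$ be the set of $Z\in\mathbb R^{m\times k}$ such that, for all $i$ and $j$,

$$y_{ij}Z_{ij}\ge0,\qquad \frac1k\sum_{j'}y_{ij'}Z_{ij'}=\lambda,\qquad \frac1m\sum_{i'}y_{i'j}Z_{i'j}=\lambda.\tag{3}$$

For a parameter $\eta>0$, let

$$\mathcal F=\{Z\in\mathcal C:\|\lambda Z-Y\|\le\eta\sigma\}.$$

Start from any $Z_0\in\mathcal F$. Let $P_t$ and $Q_t$ be the orthogonal projections onto the leading $r$ left and right singular vectors of $Z_t$. Choose $Z_{t+1}\in\mathcal F$ that solves the convex program

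$$\min_{Z\in\mathcal F}\ \|(I-P_t)Z(I-Q_t)\|_F\tag{4}$$

to additive accuracy $1/(mk)$. Stop after $\lceil2\log_2(mk)\rceil$ steps and call the result $\hat Z$. If $\hat U$ and $\hat V$ contain its leading $r$ singular vectors, output the rows $\hat a_i$ of $\sqrt{m/r}\,\hat U$ and the rows $\hat b_j$ of $\sqrt{k/r}\,\hat V$.

### 4.2 Theoretical guarantee

Throughout this subsection Assumption 1 holds, and $r$ and $1/\varepsilon$ exceed a sufficiently large constant. The abbreviation "w.h.p." means with probability at least $1-C(mk)^{-2}$.

The analysis concentrates on the *band* $\Omega=\{(i,j):|g_{ij}|\le T\}$, where $T$ will eventually be of order $\varepsilon$. We will show that a tangent perturbation of $G$ much larger than $T$ changes signs in the band, unless it is close to a rescaling of rows and columns. The difficulty is that the band is itself a function of $G$, so it cannot be treated as an independent sample of entries.

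Call a unit vector $a$ *spread* if $|a_S|^2\ge1/(128\kappa^3)$ whenever $|S|=s$. For $\kappa=1$, every unit vector is spread. For $\kappa>1$, with probability at least $1-2e^{-cr}$, a standard Gaussian vector has norm at most $2\sqrt r$ and fewer than $s/2$ coordinates of modulus below $1/(4\kappa)$. Its direction is then spread. Since $r\ge\ell/\varepsilon$ in this case, all the $a_i$ are spread w.h.p.

**Lemma 4** *Let $b$ be one of the $b_j$, let $u$ be a unit vector, and put $f=\sqrt r\langle u,b\rangle$.*

(i) *We have $\mathbb Ee^{cf^2}\le2$, $\mathbb Ef^2\ge c$ and $\mathbb E(1-\langle u,b\rangle^2)^{-5}\le C$.*

(ii) *Let $a$ be spread, $0<T\le1$ and $\chi=\mathbf 1\{\sqrt r|\langle a,b\rangle|\le T\}$. Then*

$$\mathbb E\chi e^{cf^2}\le CT,\qquad |\mathbb E\chi\operatorname{sign}\langle a,b\rangle f|\le CT^2,\qquad \mathbb E\chi f^2\ge cT\ \text{ if }u\perp a .$$

*Proof* Condition on $S=S_j$. Then $b=M\theta/|M\theta|$, where $\theta$ is uniform on the unit sphere of $\mathbb R^S$ and $I\preceq M\preceq\sqrt\kappa I$ on $\mathbb R^S$. Hence $\langle u,b\rangle=\langle Mu_S,\theta\rangle/|M\theta|$, and

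$$1-\langle u,b\rangle^2\ge\kappa^{-1}\operatorname{dist}(\theta,\mathbb RM^{-1}u_S)^2 .$$

Part (i) follows from $\mathbb E|u_S|^2=s/r$ and the fact that a coordinate of $\theta$ has density proportional to $(1-t^2)^{(s-3)/2}$.

For (ii), put $\alpha=|Ma_S|\in[c,C]$ and $e=Ma_S/\alpha$. Write $\theta=te+\sqrt{1-t^2}\,\omega$, with $\omega$ uniform on the unit sphere of $e^\perp$ and independent of $t$. Then $\chi=1$ exactly when $\alpha\sqrt r|t|\le T|M\theta|$. This event contains $\{\sqrt r|t|\le cT\}$ and is contained in $\{\sqrt r|t|\le CT\}$. Both of these have probability of order $T$ and are independent of $\omega$.

On the larger event, $|f|\le CT+\sqrt r|\langle Mu_S,\omega\rangle|$, which gives the first bound. Integrating over the smaller event gives

$$\mathbb E[\chi f^2\mid S]\ge cT\operatorname{dist}(u_S,\mathbb Ra_S)^2\ge cT\sum_{l<l',\ l,l'\in S}(u_la_{l'}-u_{l'}a_l)^2 .$$

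For $u\perp a$ the last sum has mean $s(s-1)/(r(r-1))$, which gives the third bound.

For the second bound, let $\chi',f'$ be obtained by replacing $t$ with $-t$. The expectation equals $\frac12\mathbb E[\operatorname{sign}(t)(\chi f-\chi'f')]$. On the larger event, $|f-f'|\le CT$. Moreover, $\chi\ne\chi'$ forces $\big|\alpha\sqrt r|t|-T|M\omega|\big|\le CT^2$, which has probability at most $CT^2$ given $\omega$. Together with the bound on $|f|$, these two facts give $CT^2$. $\square$

**Lemma 5** *W.h.p.,*

$$c\tfrac mrI\preceq\bar A^T\bar A\preceq C\tfrac mrI,\qquad c\tfrac krI\preceq\bar B^T\bar B\preceq C\tfrac krI.\tag{5}$$

*Moreover, for each $\beta\in(0,1)$ there are $L,C_\beta\ge1$, depending only on $\beta$ and $\kappa$, with the following property. Suppose $C_\beta\varepsilon\le T\le1/C_\beta$. Write $\Omega_i=\{j:(i,j)\in\Omega\}$ and $f_j=\sqrt r\langle u,b_j\rangle$. Then w.h.p., for all $i$ and all unit vectors $u$,*

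$$|\Omega_i|+\sum_{\Omega_i}f_j^2\le CTk,\qquad \sum_{\Omega_i}f_j^2\ge cTk\ \text{ if }u\perp a_i,\tag{6}$$

$$\Big|\sum_{\Omega_i}y_{ij}f_j\Big|\le\frac\beta LTk,\qquad \sum_{\Omega_i}(|f_j|-L)_+^2\le\beta^2Tk.\tag{7}$$

*The same holds with rows and columns exchanged. The constants $c,C$ do not depend on $\beta$.*

*Proof* Condition on a spread $a_i$ and fix $u$. Each sum has independent terms bounded in modulus by $\mathbf 1\{j\in\Omega_i\}(1+f_j^2)$. By Lemma 4, their $q$-th absolute moments are at most $q!\,C^qT$. By Bernstein's inequality, for $\beta'\le1$, each sum is within $\beta'Tk$ of its mean except with probability $2e^{-c\beta'^2Tk}$.

The means in (6) are of order $Tk$. Those in (7) are at most $CT^2k$ and $CTk/L^2$, the latter because $(|f|-L)_+^2\le f^4/L^2$. Take $L=C/\beta$, and take $\beta'$ small in terms of $\beta$. Since $Tk\ge C_\beta r\ell$, we may take a union bound over $i$ and over $\beta'$-nets of the unit spheres of $\mathbb R^r$ and $a_i^\perp$.

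The upper bound in (6) extends from the net because $\sum f_j^2$ is a quadratic form in $u$. It implies that the linear sum is $CTk$-Lipschitz in $u$, and that the square roots of the other sums are $C\sqrt{Tk}$-Lipschitz. So the remaining bounds extend as well.

For columns, apply Lemma 4 with $\kappa=1$ to the $a_i$. The same net argument with Lemma 4(i) gives (5). $\square$

The next lemma controls matrices whose entries are dependent but are functions of the pairs $(a_i,b_j)$. In it, $a$ is uniform on $\mathbb S^{r-1}$.

**Lemma 6** *Let $K(a,b)$ be a bounded measurable function whose values are scalars or $r\times r$ matrices. Suppose that $\|\mathbb E_aK(a,b)^TK(a,b)\|\le R$ for every $b$. Suppose also that, for every $j$ and every square-integrable $v$,*

$$\mathbb E_a\big|\mathbb E_{b_j}K(a,b_j)v(b_j)\big|^2\le\nu^2\,\mathbb E|v(b_j)|^2.$$

*Then w.h.p. either $\|\sum_jK(a_i,b_j)K(a_i,b_j)^T\|>Rk$ for some $i$, or the block matrix $\mathbf K=[K(a_i,b_j)]$ satisfies*

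$$\|\mathbf K\|^2\le C\big(mk\nu^2+\ell R(m+k)\big).$$

*Proof* Let $H_j$ map a vector $v$ to the function $K(\cdot,b_j)v$ in $L^2$ of the sphere. The hypotheses say that $\|H_j\|^2\le R$ and $\|\mathbb EH_jH_j^*\|\le\nu^2$. By Lemma 1(i), w.h.p.

$$\Big\|\sum_jH_jH_j^*\Big\|\le C(k\nu^2+\ell R).$$

The left side equals $\|\mathbb E_aF(a)^TF(a)\|$, where $F(a)=[K(a,b_1),\dots,K(a,b_k)]$. Now condition on the $b_j$, and apply Lemma 1(i) to the $m$ independent matrices $F(a_i)^TF(a_i)\mathbf 1\{\|F(a_i)\|^2\le Rk\}$. Unless the first alternative holds, their sum is $\mathbf K^T\mathbf K$. $\square$

With $g=\sqrt r\langle a,b\rangle$ and $\chi=\mathbf 1\{|g|\le T\}$, define $p=\mathbb E_a[\chi(r-g^2)/(r-1)]\in[0,CT]$. This number does not depend on $b$. We apply Lemma 6 to

$$K_1=\operatorname{sign}(g)-\lambda g,\qquad K_2=\chi\operatorname{sign}(g),\qquad K_3=r(\chi-p)\,ba^T(I-bb^T).$$

**Lemma 7** *W.h.p., $\|Y-\lambda G\|\le C\sigma\sqrt{\varepsilon+r^{-2}}$. If $C\varepsilon\le T\le1/C$, then w.h.p.*

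$$\sqrt r\,\|\mathbf K_2\|+\|\mathbf K_3\|\le C\big(T+r^{-1/4}+\sqrt{\varepsilon/T}\big)\,T\sqrt{mk}.\tag{8}$$

*Proof* By Lemma 4, (5) and (6), we may take $R=C$, $CT$ and $CrT$ for the three kernels, and w.h.p. the first alternative of Lemma 6 does not occur. For $K_3$ this uses $(\chi-p)^2\le\chi+p^2$. It therefore suffices to prove that we may take

$$\nu_1^2=\begin{cases}r^{-3},&\kappa=1,\\ Cr^{-2},&\kappa>1,\end{cases}\qquad \nu_2^2=C\Big(\frac{T^4}r+\frac{T^2}{r^{3/2}}\Big),\qquad \nu_3^2=\frac{CT^2}{\sqrt r}.$$

Let $b,b'$ be independent copies of $b_j$ and put $\rho=\langle b,b'\rangle$. Primes denote evaluation at $b'$. The quantity to be bounded is $\mathbb E_{b,b'}[v^T(\mathbb E_aK^TK')v']$. We use the following consequences of Lemma 4(i) and the Cauchy–Schwarz inequality. For scalar $v$, and for unit vectors $u_1,\dots,u_q$ with $q\le4$ that may depend on $b$,

$$0\le\mathbb E\rho vv'\le\frac Cr\mathbb Ev^2,\qquad \mathbb E_{b'}\Big[(1-\rho^2)^{-5/2}\prod_{l\le q}|\langle u_l,b'\rangle|\Big]\le Cr^{-q/2}.\tag{9}$$

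Remainder terms are bounded by combining the second inequality with $2|v||v'|\le|v|^2+|v'|^2$.

*The kernel $K_1$.* If $\kappa=1$, subtracting $\lambda g$ removes exactly the degree-one multiplier in Lemma 3. Hence $\nu_1\le\mu_1/(r+1)\le r^{-3/2}$. In general,

$$\mathbb E_aK_1K_1'=\tfrac2\pi\arcsin\rho-\lambda^2\rho=\big(\tfrac2\pi-\lambda^2\big)\rho+\tfrac1{3\pi}\rho^3+O(\rho^4).$$

By (9), the first term contributes at most $0$ and the last at most $Cr^{-2}\mathbb Ev^2$. For the middle term,

$$\mathbb E\rho^3vv'=\|\mathbb E\,v(b)\,b^{\otimes3}\|_F^2\le\mathbb Ev^2\cdot\sup_{\|\mathsf H\|_F=1}\mathbb E\langle\mathsf H,b^{\otimes3}\rangle^2 .$$

Write $b=M\theta/|M\theta|$ as before. Then $|\langle\mathsf H,b^{\otimes3}\rangle|\le|\langle\mathsf H',\theta^{\otimes3}\rangle|$ for a symmetric tensor $\mathsf H'$ with $\|\mathsf H'\|_F\le\kappa^{3/2}$, and

$$\mathbb E\langle\mathsf H',\theta^{\otimes3}\rangle^2=\frac{6\|\mathsf H'\|_F^2+9\sum_l(\sum_{l'}\mathsf H'_{ll'l'})^2}{s(s+2)(s+4)}\le\frac C{r^2}.$$

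*The kernel $K_2$.* Given $b,b'$, the pair $(g,g')$ has density

$$\frac{\varphi(z)}{\sqrt{1-\rho^2}},\qquad z=\frac{g^2+g'^2-2\rho gg'}{1-\rho^2},\qquad \varphi(z)=\frac{r-2}{2\pi r}\Big(1-\frac zr\Big)_+^{(r-4)/2}.$$

The function $\varphi$ and its first three derivatives are bounded on $[0,\infty)$, uniformly in large $r$. In particular, $\mathbb E_a\chi\chi'\le CT^2(1-\rho^2)^{-1/2}$.

The function $\psi(\rho)=\mathbb E_aK_2K_2'$ is odd. Differentiating under the integral over $[-T,T]^2$ gives $|\psi'(0)|\le CT^4$, and $|\psi'''|\le CT^2$ on $[-\frac12,\frac12]$. Hence, for all $|\rho|<1$,

$$|\psi(\rho)-\psi'(0)\rho|\le CT^2|\rho|^3(1-\rho^2)^{-1/2}.$$

Now (9) gives the value of $\nu_2^2$.

*The kernel $K_3$.* We may assume $v\perp b$ and $v'\perp b'$. The choice of $p$ gives $r\,\mathbb E_a[\chi\langle a,v\rangle a]=pv$. Therefore $v^T(\mathbb E_aK_3^TK_3')v'=r\rho J$, where

$$J=r\,\mathbb E_a[\chi\chi'\langle a,v\rangle\langle a,v'\rangle]-p^2\langle v,v'\rangle .$$

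Let the subscript $\parallel$ denote projection onto the span of $b$ and $b'$, so that $r|a_\parallel|^2=z$. Put $h(\rho)=\mathbb E_a[\chi\chi'(r-z)/(r-2)]$. Conditioning on $a_\parallel$ yields

$$J=(h(\rho)-p^2)\langle v,v'\rangle-h(\rho)\langle v_\parallel,v'_\parallel\rangle+r\,\mathbb E_a[\chi\chi'\langle a,v_\parallel\rangle\langle a,v'_\parallel\rangle].$$

The function $h$ is even, and $|h''|\le CT^2$ on $[-\frac12,\frac12]$. On bounded sets, the one- and two-dimensional marginal densities of $\sqrt r\,a$ are Gaussian up to a factor $1+O(1/r)$. So $h(0)=p^2+O(T^2/r)$.

Also, $z\le4T^2/(1-\rho^2)$ when $\chi\chi'=1$, and $|v_\parallel|=|\langle v,b'\rangle|/\sqrt{1-\rho^2}$. Altogether,

$$|J|\le\frac{CT^2}{(1-\rho^2)^{5/2}}\Big[\big(\rho^2+\tfrac1r\big)|v||v'|+\langle v,b'\rangle^2+\langle v',b\rangle^2\Big].$$

By (9) and symmetry, $\mathbb E[r|\rho||J|]\le CT^2r^{-1/2}\,\mathbb E|v|^2$. $\square$

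We next identify the matrix that the decoder approaches. Call a matrix $\Gamma$ *additive* if $\Gamma_{ij}=\alpha_i+\alpha_j'$ for some vectors $\alpha$ and $\alpha'$.

**Lemma 8** *W.h.p. there are positive diagonal matrices $D=\operatorname{diag}(d_i)$ and $D'=\operatorname{diag}(d_j')$ such that $\|D-I\|+\|D'-I\|\le C\sqrt\varepsilon$ and $G_*=DGD'\in\mathcal C$. Moreover, every additive $\Gamma$ satisfies*

$$\sum_{i,j}|g_{ij}|\Gamma_{ij}^2\ge c\|\Gamma\|_F^2,\qquad \sum_{i,j}g_{ij}^2\Gamma_{ij}^2\le C\|\Gamma\|_F^2.\tag{10}$$

*Proof* Given $b_j$, the $|g_{ij}|$ are independent sub-Gaussian variables with mean $\lambda$. So w.h.p. all column means of $(|g_{ij}|)$ are $\lambda+O(\sqrt{\ell/m})$. For $\kappa=1$, the rows are treated in the same way. For $\kappa>1$, the function $a\mapsto\frac{\sqrt r}k\sum_j|\langle a,b_j\rangle|$ has mean $\lambda$ and is $C$-Lipschitz by (5). Concentration on the sphere then gives row means $\lambda+O(\sqrt{\ell/r})$. In both cases, all these means lie in $[(1-\gamma)\lambda,(1+\gamma)\lambda]$ with $\gamma=C\sqrt\varepsilon$.

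Lemma 4(ii), with a small constant in place of $T$, and Hoeffding's inequality give w.h.p.

$$\sum_j\min\{|g_{ij}|,|g_{i'j}|\}\ge ck\qquad\text{for all }i,i'.\tag{11}$$

Apply Lemma 2 to $(|g_{ij}|)$. Normalize so that $\min_jd_j'=1$, and write $\max_jd_j'=1+\xi$. The row equations say that $1/d_i$ is, up to a factor in $[1-\gamma,1+\gamma]$, the average of the $d_j'$ with weights proportional to $|g_{ij}|$. These averages are at least $1$, and by (11) any two differ by at most $(1-c)\xi$. Using the column equations and then the row equations, we obtain

$$1+\xi\le\frac{1+\gamma}{1-\gamma}\cdot\frac{\max_id_i}{\min_id_i}\le\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\big(1+(1-c)\xi\big).$$

Thus $\xi\le C\gamma$, and the row equations give $|d_i-1|\le C\gamma$.

For (10), we may assume $\sum_i\alpha_i=0$, so that $\|\Gamma\|_F^2=k|\alpha|^2+m|\alpha'|^2$. The upper bound follows from (5). Let $\mathcal E=\sum|g_{ij}|\Gamma_{ij}^2$. Multiply the inequality $(\alpha_i-\alpha_{i'})^2\le2\Gamma_{ij}^2+2\Gamma_{i'j}^2$ by the minimum in (11), and sum over $i,i',j$. This gives $k|\alpha|^2\le C\mathcal E$. Then

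$$cm|\alpha'|^2\le\sum|g_{ij}|\alpha_j'^2\le2\mathcal E+2\sum|g_{ij}|\alpha_i^2\le C\mathcal E.\qquad\square$$

The tangent space at $G$ to the matrices of rank $r$ is

$$\mathcal T=\{\sqrt r(U\bar B^T+\bar AV^T):U\in\mathbb R^{m\times r},\ V\in\mathbb R^{k\times r}\}.$$

The following rigidity inequality is the core of the proof.

**Lemma 9** *There is a constant $C_1$ such that, if $C_1\varepsilon\le T\le1/C_1$, then w.h.p. every $\Delta\in\mathcal T$ can be written as $\Delta_{ij}=\Delta'_{ij}+\Gamma_{ij}g_{ij}$, where $\Gamma$ is additive and*

$$\sum_\Omega(y_{ij}\Delta'_{ij})_-^2\ge cT\|\Delta'\|_F^2 .$$

*Proof* Let $\beta$ be a small constant, fixed below, and take $L$ from Lemma 5. For $C_1$ and $r$ large, the right side of (8) is at most $(\beta/L)T\sqrt{mk}$.

Among all decompositions of the stated form with $\Delta'=\sqrt r(U\bar B^T+\bar AV^T)$, choose one that minimizes

$$N^2=k\|U\|_F^2+m\|V\|_F^2 .$$

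Let $u_i^T$ and $v_j^T$ be the rows of $U$ and $V$. A multiple of $a_i$ can be moved from $u_i$ into $\Gamma$, so $u_i\perp a_i$. Likewise $v_j\perp b_j$. The substitution $(U,V)\mapsto(U+\bar AH,\,V-\bar BH^T)$ preserves $\Delta'$ for every $H$, so $k\bar A^TU=mV^T\bar B$. For $\Delta^1=\sqrt r\,U\bar B^T$ and $\Delta^2=\sqrt r\,\bar AV^T$, it follows that

$$\langle\Delta^1,\Delta^2\rangle=r\langle\bar A^TU,V^T\bar B\rangle\ge0 .$$

Note that $2\sqrt{mk}\,\|U\|_F\|V\|_F\le N^2$. Hence

$$\sum_\Omega\Delta^1_{ij}\Delta^2_{ij}=p\langle\Delta^1,\Delta^2\rangle+\sum_{i,j}u_i^TK_3(a_i,b_j)v_j\ge-\tfrac12\beta TN^2 .$$

Together with (6), this gives

$$(c-\beta)TN^2\le\sum_\Omega\Delta_{ij}'^2\le CTN^2.\tag{12}$$

It remains to show that a fixed share of this energy has the unfavorable sign. Put $w_{ij}=|u_i|+|v_j|$, and expand $\sum_\Omega y_{ij}w_{ij}\Delta'_{ij}$ into four sums. By (7), those containing $|u_i|\Delta^1_{ij}$ and $|v_j|\Delta^2_{ij}$ have total modulus at most $(\beta/L)TN^2$. The sum containing $|u_i|\Delta^2_{ij}$ equals

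$$\sqrt r\sum_{i,j}K_2(a_i,b_j)\big\langle|u_i|a_i,\,v_j\big\rangle,$$

so its modulus is at most $\sqrt r\|\mathbf K_2\|\|U\|_F\|V\|_F$. The fourth sum has the same bound. Therefore

$$L\Big|\sum_\Omega y_{ij}w_{ij}\Delta'_{ij}\Big|\le2\beta TN^2.\tag{13}$$

On $\Omega$, define $\Phi_{ij}=Lw_{ij}-y_{ij}\Delta'_{ij}$. Then

$$(\Phi_{ij})_-\le(|\Delta^1_{ij}|-L|u_i|)_++(|\Delta^2_{ij}|-L|v_j|)_+ ,$$

so (7) gives $\sum_\Omega\Phi_-^2\le2\beta^2TN^2$. Using $\Phi_+=\Phi+\Phi_-$, (12) and (13), we find

$$\sum_\Omega(y\Delta')_-\Phi_+\ge-\sum_\Omega y\Delta'\Phi_+=\sum_\Omega\Delta'^2-L\sum_\Omega yw\Delta'-\sum_\Omega y\Delta'\Phi_-\ge(c-C\beta)TN^2 .$$

These constants do not depend on $\beta$, so we fix $\beta$ with $C\beta\le c/2$. By (6), $\sum_\Omega\Phi_+^2\le CL^2TN^2$. The Cauchy–Schwarz inequality now gives $\sum_\Omega(y\Delta')_-^2\ge cTN^2$. Finally, $\|\Delta'\|_F\le CN$ by (5). $\square$

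Let $P$ and $Q$ be the projections onto the column and row spaces of $G_*$.

**Proposition 1** *After enlarging $C_1$, if $C_1\varepsilon\le T\le1/C_1$, then w.h.p. every $Z\in\mathcal C$ satisfies*

$$\|Z-G_*\|_F\le CT\sqrt{mk}+\frac C{\sqrt T}\,\|(I-P)Z(I-Q)\|_F .$$

*Proof* Put $E=D^{-1}(I-P)Z(I-Q)D'^{-1}$. The matrix $D^{-1}(Z-G_*)D'^{-1}-E$ belongs to $\mathcal T$. By Lemma 9,

$$Z_{ij}=d_id_j'\big(g_{ij}+\Gamma_{ij}g_{ij}+\Delta'_{ij}+E_{ij}\big).$$

Both $Z$ and $G_*$ satisfy the equalities in (3), and $\Gamma$ is additive. Hence $\sum y_{ij}(Z-G_*)_{ij}\Gamma_{ij}=0$, that is,

$$\sum d_id_j'|g_{ij}|\Gamma_{ij}^2=-\sum d_id_j'\,y_{ij}(\Delta'_{ij}+E_{ij})\Gamma_{ij}.$$

By (10), $\|\Gamma\|_F\le C(\|\Delta'\|_F+\|E\|_F)$.

On $\Omega$, the constraint $y_{ij}Z_{ij}\ge0$ gives $(y_{ij}\Delta'_{ij})_-\le T+T|\Gamma_{ij}|+|E_{ij}|$. Since $|\Omega|\le CTmk$, Lemma 9 yields

$$c\sqrt T\,\|\Delta'\|_F\le CT^{3/2}\sqrt{mk}+CT\|\Delta'\|_F+C\|E\|_F .$$

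For small $T$, the middle term is absorbed into the left side. The claim follows, because (10) also gives $\|Z-G_*\|_F\le C(\|\Gamma\|_F+\|\Delta'\|_F+\|E\|_F)$. $\square$

We can now state the main result.

**Theorem 1** *For every $\kappa\ge1$ there are constants $C_0,C$ with the following property. Let $A$ have independent standard Gaussian entries, let Assumption 1 hold, and let $Y=\operatorname{sign}(AX)$. Suppose that $r\ge C$ and that $\varepsilon$ in (2) is at most $1/C$. Run the decoder with $\eta=C_0\sqrt{\varepsilon+r^{-2}}$. With probability at least $1-1/(mk)$, the set $\mathcal F$ is nonempty and*

$$\|\hat Z-G_*\|_F\le C\varepsilon\sqrt{mk},\qquad \operatorname{err}(\hat a,a)+\operatorname{err}(\hat b,b)\le C\varepsilon,$$

*where $G_*$ is the rescaling of $G$ from Lemma 8.*

*Proof* Take a union bound so that the preceding results hold for every power of two $T$ in $[C_1\varepsilon,1/C_1]$. By (5), the $r$ nonzero singular values of $G$ and of $G_*$ lie in $[c\sigma,C\sigma]$. For a suitable $C_0$, Lemmas 7 and 8 give $\|\lambda G_*-Y\|\le\eta\sigma/2$. Thus $G_*\in\mathcal F$.

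Define

$$\delta_t=\frac{\|Z_t-G_*\|_F}{\sqrt{mk}},\qquad \eta_t=\frac{\|Z_t-G_*\|}\sigma\le\min\{2\eta,\sqrt r\,\delta_t\}.$$

By the Eckart–Young theorem, the matrices $(I-P_t)G_*$ and $G_*(I-Q_t)$ have at most twice the norm of $Z_t-G_*$. This holds in both the operator norm and the Frobenius norm. Consequently,

$$\|P_t-P\|+\|Q_t-Q\|\le C\eta_t,\qquad \|(I-P_t)P\|_F+\|(I-Q_t)Q\|_F\le C\sqrt r\,\delta_t,\tag{14}$$

and

$$\|(I-P_t)G_*(I-Q_t)\|_F\le\|(I-P_t)G_*\|_F\,\|Q(I-Q_t)\|\le C\eta_t\delta_t\sqrt{mk}.$$

Since $G_*$ is feasible for (4), the objective at $Z_{t+1}$ has the same bound, plus $1/(mk)$. We have $(I-P)Z_{t+1}(I-Q)=(I-P)(Z_{t+1}-G_*)(I-Q)$. Replacing $P,Q$ on the right by $P_t,Q_t$ and using (14), we get

$$\|(I-P)Z_{t+1}(I-Q)\|_F\le C\eta_t(\delta_t+\delta_{t+1})\sqrt{mk}+\frac1{mk}.$$

Proposition 1 now shows that, for every admissible $T$,

$$\delta_{t+1}\le C_2T+\frac{C_2\eta_t}{\sqrt T}(\delta_t+\delta_{t+1}).$$

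Choose the smallest power of two $T$ with $T\ge\max\{C_1\varepsilon,25C_2^2\eta_t^2\}$. It is admissible because $\eta$ is small. Then

$$\delta_{t+1}\le\tfrac14\delta_t+C(\varepsilon+\eta_t^2).$$

The two bounds on $\eta_t$ give

$$\eta_t^2\le C\varepsilon+C\min\{r^{-2},r\delta_t^2\}\le C\varepsilon+Cr^{-1/2}\delta_t .$$

For large $r$, we conclude that $\delta_{t+1}\le\delta_t/2+C\varepsilon$. Every matrix in $\mathcal C$ has Frobenius norm at most $mk$, so $\delta_0\le2\sqrt{mk}$. The first claim follows.

For the second claim, put $W^T=\sqrt{r/k}\,\hat V^TD'\bar B$. The vectors $W\hat b_j-d_j'b_j$ are the rows of $(\hat V\hat V^T-I)QD'\bar B$. By (5) and (14), the singular values of $W$ lie in $[c,C]$, and

$$\sum_j|W\hat b_j-d_j'b_j|^2\le Ck\varepsilon^2.\tag{15}$$

Since $|\operatorname{dir}(z)-b|\le2|z-db|/d$ for a unit vector $b$ and $d>0$, we obtain $\operatorname{err}(\hat b,b)\le C\varepsilon$. The rows are treated in the same way. $\square$

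**Remark 1** The decoder runs in polynomial time on the event of Theorem 1. Put $\vartheta=(mk)^{-2}$. Within the affine space defined by the equalities in (3), the set $\mathcal F$ contains the ball of radius $\vartheta/2$ about $(1-\vartheta)G_*+\vartheta\lambda Y$. It also lies in the ball of radius $mk$ about the origin. The ellipsoid method therefore finds each $Z_t$ with polynomially many arithmetic operations and singular value decompositions.

**Remark 2** Theorem 1 gives a rule for the STP factor in the blind setting. For isotropic segments and any $k\ge m$, the error is $O(r\log(mk)/m)$. Thus it is enough to reuse the matrix as many times as it has rows.

### 4.3 Discussion on optimality and the linear ambiguity

The lower bound adapts the cell-counting argument of [2], with an additional count for the free map $W$.

**Theorem 2** *There are absolute constants $c,C$ such that the following holds for $\kappa=1$, $r\ge C$ and $\varepsilon\le1/C$. Every decoder that is given $Y$, $A$ and $\Psi$ has $\operatorname{err}(\hat b,b)\ge cr/m$ with probability at least $1-e^{-k}$. Every decoder that is given $Y$, $\Psi$ and all the $b_j$ has $\operatorname{err}(\hat a,a)\ge cr/k$ with probability at least $1-e^{-m}$.*

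*Proof* By symmetry it suffices to prove the first claim. Condition on $A$ and on any randomness of the decoder, and put $t=cr/m$. The $m$ hyperplanes $a_i^\perp$ cut $\mathbb R^r$ into at most $(Cm/r)^{r-1}$ cells. So the decoder has at most $(Cm/r)^{(r-1)k}$ possible outputs.

Fix an output, and let $H=\lceil\sqrt r/t\rceil$. Consider the signs, including zero, of the forms $z_l-(h/H)z_{l'}$, for $l,l'\in[r]$ and integers $|h|\le H$. They identify a largest coordinate of $z$, its sign, and all ratios to it within $1/H$. Hence they determine $\operatorname{dir}(z)$ within $t$.

Applied to all the vectors $W\hat b_j$, these are $q=kr^2(2H+1)$ linear forms in $W$. They have at most $(2q+1)^{r^2}\le e^{Cr^2\ell}\le e^{rk}$ sign patterns. Therefore $\operatorname{err}(\hat b,b)<t$ forces $\sum_j|b_j-z_j|^2\le4kt^2$ for one of at most $e^{rk}$ fixed lists $(z_j)$ of unit or zero vectors.

The cap bound $\mathbb P(|b_j-z_j|\le h)\le h^{r-1}$ gives $\mathbb E\exp(-r|b_j-z_j|^2/(4t^2))\le(2t)^{r-1}$. By Markov's inequality, each list has probability at most $e^{rk}(2t)^{(r-1)k}$. The total is at most $e^{2rk}(2Cmt/r)^{(r-1)k}$, which is below $e^{-k}$ for small $c$. $\square$

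Finally, a few known segments, or pilots, determine the map $W$ to the full accuracy. Their number does not grow with the accuracy.

**Corollary 1** *Under the hypotheses of Theorem 1, let $J\subset[k]$ be a uniformly random set of size $\lceil C_3r\log r\rceil$, independent of everything else, where $C_3$ depends only on $\kappa$. From $Y$ and the segments indexed by $J$, one further convex program yields vectors $\hat x^{(j)}\in\mathbb R^n$ such that, with probability at least $0.9$,*

$$\frac1k\sum_{j=1}^k\big|\hat x^{(j)}-\operatorname{dir}(x^{(j)})\big|^2\le C\varepsilon^2 .$$

*Proof* We first show that, with probability at least $0.99$, all traceless $H\in\mathbb R^{r\times r}$ satisfy

$$c\frac{|J|}r\|H\|_F^2\le\sum_{j\in J}\operatorname{dist}(Hb_j,\mathbb Rb_j)^2\le\sum_{j\in J}|Hb_j|^2\le C\frac{|J|}r\|H\|_F^2.\tag{16}$$

Write $b_j=M\theta/|M\theta|$ on its support $S$. Let $H^S$ be the traceless part of the $S\times S$ submatrix of $H$, and put $H'=M^{-1}H^SM$. Then

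$$\mathbb E[\operatorname{dist}(Hb_j,\mathbb Rb_j)^2\mid S]\ge\kappa^{-1}\,\mathbb E\big[|H'\theta|^2-\langle\theta,H'\theta\rangle^2\big]\ge\frac{\|H'\|_F^2}{\kappa(s+2)}\ge\frac cr\|H^S\|_F^2 .$$

With indices in $S$,

$$\|H^S\|_F^2=\sum_{l\ne l'}H_{ll'}^2+\frac1s\sum_{l<l'}(H_{ll}-H_{l'l'})^2,$$

and this has mean at least $c\|H\|_F^2$. Each summand in (16) is a quadratic form in $H$ of norm at most one. Lemma 1(ii) gives the lower bound, and Lemma 1(i) applied to $b_jb_j^T$ gives the upper bound.

By (16), the pilots span the range of $\Psi$, so the decoder may identify this range with $\mathbb R^r$. It computes a minimizer $W'$ of

$$\sum_{j\in J}\operatorname{dist}(W'\hat b_j,\mathbb Rb_j)^2\quad\text{subject to}\quad\|W'\|\le C,\qquad\sum_{j\in J}\langle b_j,W'\hat b_j\rangle\ge\frac{|J|}2,$$

and outputs $\hat x^{(j)}=\operatorname{dir}(W'\hat b_j)$.

Let $W$ be as in (15), and put $e_j=W\hat b_j-d_j'b_j$. By Markov's inequality, $\sum_J|e_j|^2\le C|J|\varepsilon^2$ with conditional probability at least $0.95$. Then $W$ is feasible, with objective at most $C|J|\varepsilon^2$.

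Write $W'W^{-1}=hI+H$ with $H$ traceless. This matrix has norm at most $C$, so

$$\big|W'\hat b_j-d_j'(hb_j+Hb_j)\big|\le C|e_j| .$$

Minimality and (16) give $\|H\|_F^2\le Cr\varepsilon^2$. The linear constraint and (16) then give $h\ge1/4$. Finally, (5) and (15) give $\sum_{j\le k}|W'\hat b_j-hd_j'b_j|^2\le Ck\varepsilon^2$, and normalizing completes the proof. $\square$

## 5 Conclusion

The reuse of one matrix in the semi-tensor product makes it possible to decode without that matrix. For isotropic Gaussian segments of sufficiently large rank $r$, with $k\ge m\ge Cr\log(mk)$, noiseless signs alone determine the segment directions up to a linear map. The error is within one logarithmic factor of the optimum for a known matrix, and it is attained in polynomial time.

Several questions remain open. The analysis does not cover bit flips or dither, so the norms of the segments are not recovered. The constants are not optimized, small ranks are not treated, and no numerical experiments are reported. For $\kappa>1$ we do not know whether the term $\log(mk)/r$ is necessary. Finally, for varying supports of size $s\ll r$, it would be valuable to reach the rate $s/m$ with fewer than $r$ measurements per segment.
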